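\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Realizable Critic Suffices for Global Policy Search in Finite Horizon Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic methods for constrained reinforcement learning search a parameterized class of policies with the help of a critic that approximates their value functions. Even when the critic is exact, the available guarantees either stop at stationary points or rest on further conditions, such as state coverage, Bellman completeness, or exactness for policies outside the class. We show that sample efficient learning over a finite horizon needs none of these conditions, provided each stage has its own policy parameter. Suppose the state-value functions of the policies in the class are linear in $d$ known features. We give an algorithm that finds a globally $\epsilon$-optimal and $\epsilon$-feasible member of the class from $\tilde O(|A|H^3d^2(d+y)/\epsilon^2)$ episodes, where $A$ is the action set, $H$ is the horizon and $y$ is the number of policy parameters per stage. The result extends to nonlinear critics whose expectations have rank $d$. The critic has to be accurate only in the mean, and only for one-stage modifications of an optimal policy. We also prove two lower bounds. If the stages share one parameter, an exact linear critic can leave the problem exponentially hard, even with two actions. For action-value critics, approximation error is amplified by a factor of order $dH$, and this is optimal up to logarithms. Our guarantees concern samples only, since the optimization problem is NP-hard in general.
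\end{abstract}

\section{Introduction}

In a Constrained Markov Decision Process (C-MDP) \cite{altman}, an agent maximizes an expected reward while keeping several expected costs below given thresholds. Actor-critic algorithms for C-MDPs were developed in \cite{borkar} for the tabular case and in \cite{bl} with function approximation. Rates of convergence to stationary points appear in \cite{panda}. Guin and Bhatnagar \cite{gb} treat the finite horizon case, with a separate policy parameter and a separate linear state-value critic at every stage. They show that, for a fixed Lagrange multiplier and a small critic bias, the actor approaches the stationary points of the Lagrangian. They attribute the strength of their method to the separate parameters, and they leave its sample complexity open.

In this paper, we ask what can be learned in their setting by any algorithm. Suppose that all we know is that the critic can represent the value functions of the policies in the class. Can the \emph{globally} best feasible policy in the class be found from polynomially many episodes?

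Earlier results do not answer this question. Global guarantees for policy gradient methods \cite{aklm,ding} involve a coverage coefficient, or an error measured under the state distribution of an optimal policy. Algorithms that explore usually assume linear transition probabilities \cite{jin}, or a critic class that is closed under Bellman backups \cite{zanette,lbc}, or more generally Bellman errors of low rank \cite{olive,bilinear}. A linear optimal action-value function alone does not permit efficient learning \cite{was,wwk}. It does when the optimal state-value function is linear as well \cite{bilinear}. Linear state values alone are treated in \cite{tensorplan}, for deterministic policies, with a simulator and at a cost exponential in the number of actions. Without any critic, finding the best policy in a class can take exponentially many episodes \cite{jia}.

The closest positive result is due to Weisz, Gy\"orgy and Szepesv\'ari \cite{wgs}. They learn a near-optimal policy online when the action values of \emph{all} policies are linear. Computational aspects of that model are studied in \cite{mhammedi,ke}, and constraints are added in \cite{tian} with a simulator. The arguments of \cite{wgs,mhammedi} apply the linearity assumption to auxiliary policies that are built state by state, so they are not available when it holds only within a given class. That weaker assumption was studied by Karimi and Tan \cite{kt}, who showed that it leaves the problem computationally hard.

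We answer the question affirmatively. When the stages have separate parameters, changing one stage of a policy gives another policy of the class. The true value functions are therefore closed under backups, even though the critic class is not. Our algorithm is the elimination scheme OLIVE of \cite{olive} with one further test: a critic is kept only if its backups under the decision rules of \emph{earlier} policies can also be fitted to the data. Ruling out weight vectors through a failure of linear fit is an idea used, in a different form, in \cite{wgs}. The Bellman errors in our setting can have exponential rank, so the analysis of \cite{olive} does not apply. We replace it by a counting argument that involves two consecutive stages (Lemma~\ref{lem:count}).

\subsection*{Our contributions:}
\begin{enumerate}
\item We give a polynomial sample complexity bound for finding the best feasible policy in an arbitrary stage-wise class with a realizable linear state-value critic (Theorem~\ref{th:main} and Corollary~\ref{cor:linear}). We know of no earlier such bound, even without constraints. No simulator, coverage, completeness, convexity or Slater condition is used. The output is a single policy of the class, and the number of constraints enters logarithmically.
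\item The same bound covers nonlinear critics whose expectations have low rank. The same number of episodes suffices to evaluate all policies of the class at once (Theorem~\ref{th:eval}). With action-value critics, the factor $|A|$ disappears (Theorem~\ref{th:q}).
\item We show that the separate parameters matter. With a shared parameter, $\exp(\Omega(H^{1/3}))$ episodes can be necessary although a linear critic is exact for every policy of the class (Theorem~\ref{th:shared}).
\item For action-value critics, we show that the largest tolerable approximation error is of order $1/(dH)$, up to logarithms (Theorems~\ref{th:q} and~\ref{th:misspec}). The error is thus amplified by $d$, in contrast with the factor $\sqrt d$ known when all policies are covered and a simulator is available \cite{dkwy,lsw}.
\end{enumerate}

\section{The framework and problem formulation}

Consider an MDP with finite state space $S$, finite action space $A$ and horizon $H$. We write $X_h$ and $Z_h$ for the state and action at stage $h$. The initial distribution and the transition probabilities $p_h(s,a,s')$ are unknown. None of our bounds depends on $|S|$.

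A transition at stage $h=0,\dots,H-1$ produces observed payoffs $c_h^{(k)}(X_h,Z_h,X_{h+1})$, $k=0,\dots,M$, which we abbreviate to $c_h^{(k)}$. The index $k=0$ is the reward and the others are constraint costs. Terminal payoffs are included in $c^{(k)}_{H-1}$. We scale the payoffs so that $\sum_h|c_h^{(k)}|\le1$ on every trajectory. The learner can only run episodes from the initial distribution.

Each stage has a parameter set $\Theta_h$. A parameter $\vartheta\in\Theta_h$ specifies a decision rule, that is, a distribution $\mu_\vartheta(s,\cdot)$ on $A$ for each state $s$. The policy class is the product
\[
\Theta=\Theta_0\times\dots\times\Theta_{H-1}.
\]
We write $\theta[h{:}\vartheta]$ for the policy $\theta$ with its $h$th component replaced by $\vartheta$, and $\E^\theta$ for expectation under $\theta$. Let $J^{(k)}(\theta)=\E^\theta\sum_hc_h^{(k)}$. Let $V_h^{\theta,(k)}(s)$ and $Q_h^{\theta,(k)}(s,a)$ be the expected sums of the $k$th payoff from stage $h$ onwards, starting from $s$ and from $(s,a)$ respectively. The problem is to
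\begin{equation}\label{eq:problem}
\text{maximize } J^{(0)}(\theta)\text{ over }\theta\in\Theta\quad\text{subject to}\quad J^{(k)}(\theta)\le\alpha^{(k)},\quad k=1,\dots,M.
\end{equation}
A policy is \emph{$\epsilon$-feasible} if it violates no constraint by more than $\epsilon$. It is \emph{$\epsilon$-optimal} if its reward is at least the value of \eqref{eq:problem} minus $\epsilon$.

For $1\le h\le H-1$, the critic is chosen from a known class $\cF_h$ of functions $S\to[-1,1]$. All policies have the same initial distribution, so we take $\cF_0$ to be the constants in $[-1,1]$. We put $\cF_H=\{0\}$.

\begin{assumption}\label{a:rank}
For known $d\ge1$ and $B\ge1$, there are maps $x_h:\Theta\to\R^d$ and $w_h:\cF_h\to\R^d$ with $\|x_h\|\le1$ and $\|w_h\|\le B$, such that
\[
\E^\theta f(X_h)=x_h(\theta)^Tw_h(f)\qquad\text{for all }h,\ \theta\in\Theta,\ f\in\cF_h.
\]
The maps need not be known.
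\end{assumption}

\begin{remark}
The assumption is automatic at $h=0$ and $h=H$. It holds in \emph{every} MDP for the linear critics
\begin{equation}\label{eq:linear}
\cF_h=\{v^T\phi_h:\ \|v\|\le B,\ \max_s|v^T\phi_h(s)|\le1\},\qquad \phi_h(s)\in\R^d,\quad\|\phi_h(s)\|\le1,
\end{equation}
with $x_h(\theta)=\E^\theta\phi_h(X_h)$. It holds for \emph{every} critic class, neural networks included, if the laws of $X_h$ are mixtures of $d$ fixed distributions. In that case $x_h(\theta)$ is the vector of mixture weights and $B=\sqrt d$.
\end{remark}

\begin{assumption}\label{a:real}
There is a feasible $\theta^*\in\Theta$ with the following property. For all $k$, $h$ and $\vartheta\in\Theta_h$, some $g^{(k)}_{h,\vartheta}\in\cF_h$ satisfies
\begin{equation}\label{eq:real}
\Big|\E^\theta\Big[g^{(k)}_{h,\vartheta}(X_h)-V_h^{\theta^*[h:\vartheta],(k)}(X_h)\Big]\Big|\le\eta\qquad\text{for all }\theta\in\Theta.
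\end{equation}
\end{assumption}

At $h=0$ we always take $g^{(k)}_{0,\vartheta}=J^{(k)}(\theta^*[0{:}\vartheta])$. We write $f_h^{*(k)}=g^{(k)}_{h,\theta^*_h}$ and $f_H^{*(k)}=0$.

\begin{remark}
If the critic is exact on the reachable states for every policy in $\Theta$, then every feasible policy can serve as $\theta^*$, with $\eta=0$. Assumption~\ref{a:real} asks for less. It involves only one-stage modifications of one policy, and errors of opposite signs may cancel in \eqref{eq:real}. The rules and critics may also depend on just an observed part of the state, since the algorithm sees states only through them.
\end{remark}

For $f\in\cF_h$ and $f'\in\cF_{h+1}$, define the \emph{residual}
\[
\cB_h^{(k)}(\theta;\vartheta,f,f')=\E^{\theta[h:\vartheta]}\big[f(X_h)-c_h^{(k)}-f'(X_{h+1})\big].
\]
Up to sign, this is the mean temporal difference error when $\theta$ is followed until stage $h$ and the rule $\vartheta$ is used there.

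\begin{remark}
Our assumptions do not bound the rank of the residuals. Let a deterministic binary tree, with the two constant rules at each level, lead to one of $2^{H-2}$ leaves at stage $H-2$. At a leaf, the first action leads to a state with scalar feature $1$, and the second to a state with feature $0$. All other features and all payoffs vanish. Let $\Theta_{H-2}$ have one rule for each leaf, which takes the first action at that leaf only. Both assumptions hold with $d=1$ and $\eta=0$. Yet the residuals at stage $H-2$ with $f=0$ and $f'=\phi_{H-1}$, indexed by the leaf reached and the rule used, form the negative of the identity matrix of order $2^{H-2}$.
\end{remark}

The following preliminary result gives the structure that we use in place of low rank.

\begin{theorem}[Residual identities]\label{th:id}
(i) For any $\theta$, $k$ and $f_h\in\cF_h$, $h=0,\dots,H$,
\[
f_0-J^{(k)}(\theta)=\sum_{h=0}^{H-1}\cB_h^{(k)}(\theta;\theta_h,f_h,f_{h+1}).
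\]
(ii) Under Assumptions~\ref{a:rank} and~\ref{a:real}, $\cB_h^{(k)}(\theta;\vartheta,f,f')$ differs by at most $2\eta$ from
\[
x_h(\theta)^T\big(w_h(f)-w_h(g^{(k)}_{h,\vartheta})\big)-x_{h+1}(\theta[h{:}\vartheta])^T\big(w_{h+1}(f')-w_{h+1}(f^{*(k)}_{h+1})\big).
\]
In particular, $|\cB_h^{(k)}(\theta;\vartheta,g^{(k)}_{h,\vartheta},f^{*(k)}_{h+1})|\le2\eta$.
\end{theorem}

\begin{proof}
The sum in (i) telescopes. For (ii), note that $X_h$ has the same law under $\theta$ and $\theta[h{:}\vartheta]$. By Assumption~\ref{a:rank}, the difference in question equals $\cB_h^{(k)}(\theta;\vartheta,g^{(k)}_{h,\vartheta},f^{*(k)}_{h+1})$. The Bellman equation gives
\[
\E^\theta V_h^{\theta^*[h:\vartheta],(k)}(X_h)=\E^{\theta[h:\vartheta]}\big[c_h^{(k)}+V_{h+1}^{\theta^*,(k)}(X_{h+1})\big].
\]
Apply \eqref{eq:real} on the left with the policy $\theta$. Apply it on the right at stage $h+1$ with the policy $\theta[h{:}\vartheta]\in\Theta$, unless $h+1=H$, where there is no error. Each replacement costs at most $\eta$.
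\end{proof}

\section{Elimination Algorithm for Finite Horizon Constrained MDPs}

Fix $\epsilon,\delta\in(0,1)$. Let $D$ be the least positive integer such that
\begin{equation}\label{eq:D}
2^D>\big(1+(160BH/\epsilon)^2D^3\big)^d.
\end{equation}
Then $D=O(d\ln(2dBH/\epsilon))$. Set
\[
\Delta=\frac{\epsilon}{4H},\qquad\sigma=\frac{\epsilon}{80H\sqrt D},\qquad\tau=\frac{\sigma}{60|A|\sqrt D}.
\]
Let $L$ be such that every $\cF_h$ and every $\Theta_h$ contains a $\tau$-net of size at most $e^L$. Here critics are compared in the supremum norm, and rules in the distance $\max_s\|\mu_\vartheta(s,\cdot)-\mu_{\vartheta'}(s,\cdot)\|_1$. The two batch sizes are
\[
n=\Big\lceil\frac{1280|A|}{\sigma^2}\Big(3L+4D+\ln\frac{2H(M+1)}{\delta}\Big)\Big\rceil,\qquad
n'=\Big\lceil\frac{18}{\Delta^2}\ln\frac{16H^2D(M+1)}{\delta}\Big\rceil.
\]

A \emph{probe} of a policy $\theta$ at stage $h$ consists of $n$ episodes that follow $\theta$, except that $Z_h$ is drawn uniformly from $A$. The algorithm keeps a list $\cP_h$ of the probes made at stage $h$. Let $\theta^i$ be the policy of the $i$th probe in this list. Let $\hat\cB^{(k)}_{h,i}(\vartheta,f,f')$ be the average over that probe of
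\begin{equation}\label{eq:sample}
|A|\,\mu_\vartheta(X_h,Z_h)\big[f(X_h)-c_h^{(k)}-f'(X_{h+1})\big].
\end{equation}
It is an unbiased estimate of $\cB_h^{(k)}(\theta^i;\vartheta,f,f')$. The critic loss is
\[
\cL_h^{(k)}(\vartheta,f,f')=\sum_{i\in\cP_h}\hat\cB^{(k)}_{h,i}(\vartheta,f,f')^2.
\]

A \emph{candidate} is a policy $\theta$ together with critics $f_h^{(k)}\in\cF_h$ for all $h$ and $k$. The constant $f_0^{(k)}$ is its prediction of $J^{(k)}(\theta)$. A candidate is \emph{admissible} if the following hold for all $h\le H-1$ and all $k$.
\begin{itemize}
\item[(C1)] $\cL_h^{(k)}(\theta_h,f_h^{(k)},f_{h+1}^{(k)})\le\sigma^2$.
\item[(C2)] For every $j\in\cP_h$, there is $g\in\cF_h$ with $\cL_h^{(k)}(\theta^j_h,g,f_{h+1}^{(k)})\le\sigma^2$.
\end{itemize}
Condition (C1) is the usual consistency of a critic with its own policy. Condition (C2) is the additional test. It asks that the critic at stage $h+1$ also have a representable backup under the rule of each policy probed earlier at stage $h$. Algorithm~\ref{alg} lists the steps.

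\begin{algorithm}[ht]
\caption{Constrained policy search by elimination}\label{alg}
\begin{algorithmic}[1]
\STATE Start with empty lists $\cP_0,\dots,\cP_{H-1}$.
\FOR{each round}
\STATE Among the admissible candidates with $f_0^{(k)}\le\alpha^{(k)}$ for $k=1,\dots,M$, choose one whose $f_0^{(0)}$ is within $\epsilon/4$ of the supremum. If there is none, stop without output.
\STATE Run its policy $\theta$ for $n'$ episodes. For all $h,k$, let $\bar\cB_h^{(k)}$ be the average of $f_h^{(k)}(X_h)-c_h^{(k)}-f_{h+1}^{(k)}(X_{h+1})$.
\STATE If $|\bar\cB_h^{(k)}|\le2\Delta$ for all $h,k$, return $\theta$.
\STATE Select a pair $(h,k)$ with $|\bar\cB_h^{(k)}|>2\Delta$.
\STATE If $|\cP_h|=2D-1$, stop without output. Otherwise add a probe of $\theta$ at stage $h$ to $\cP_h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
For linear critics and a fixed $\theta$, Step 3 is a convex program. The search over $\theta$ is global, and we make no claim of computational efficiency. Already with a known MDP, a tabular critic and rules that ignore the state, problem \eqref{eq:problem} is NP-hard \cite{pt}; see also \cite{kt}.
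\end{remark}

\section{Convergence Analysis}

By Step 7, there are at most $H(2D-1)+1\le2HD$ rounds. We first control the sampling errors. We then show that the limit in Step 7 is never reached.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, the following hold in every round.
\begin{itemize}
\item[(a)] For all $h$, $k$, $\vartheta\in\Theta_h$, $f\in\cF_h$ and $f'\in\cF_{h+1}$,
\[
\sum_{i\in\cP_h}\big(\hat\cB^{(k)}_{h,i}(\vartheta,f,f')-\cB_h^{(k)}(\theta^i;\vartheta,f,f')\big)^2\le\sigma^2/4.
\]
\item[(b)] Each $\bar\cB_h^{(k)}$ is within $\Delta$ of $\cB_h^{(k)}(\theta;\theta_h,f_h^{(k)},f_{h+1}^{(k)})$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $h,k,\vartheta,f,f'$. Let $e\in\R^{2D}$ be the vector of the errors in (a), with $e_i=0$ if the $i$th probe is never made. The variable \eqref{eq:sample} is bounded by $3|A|$, and its second moment is at most $9|A|$. The probe to which an episode belongs, and its policy, are decided before the episode is played. Hence, for a fixed unit vector $a$, $a^Te$ is a sum of martingale differences bounded by $b=6|A|/n$, with total conditional variance at most $v=9|A|/n$.

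Freedman's inequality \cite{freedman} states that such a sum exceeds $t$ with probability at most $\exp(-t^2/(2v+2bt/3))$. Thus
\[
\Pr(a^Te>\sigma/8)\le\exp\big(-n\sigma^2/(1280|A|)\big).
\]
The unit sphere of $\R^{2D}$ has a $\frac12$-net of size at most $5^{2D}$, and $\|e\|$ is at most twice the maximum of $a^Te$ over this net. Take a union bound over this net, over $h$ and $k$, and over the three $\tau$-nets. With probability at least $1-\delta/2$, we get $\|e\|\le\sigma/4$ at all net points.

Moving each of $\vartheta,f,f'$ by at most $\tau$ changes \eqref{eq:sample} and its mean by at most $5|A|\tau$ each. It therefore changes $\|e\|$ by at most $10|A|\tau\sqrt{2D}\le\sigma/4$. This proves (a) for the final lists, and hence for their initial segments.

For (b), the averaged variables lie in $[-3,3]$. Given the past, Hoeffding's inequality bounds the probability of an error above $\Delta$ by $2\exp(-n'\Delta^2/18)$. There are at most $2H^2D(M+1)$ averages, so (b) fails with probability at most $\delta/4$.
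\end{proof}

The next lemma is the main step. In its application, $i$ indexes the policy that leads to stage $h$, $j$ the rule used there, and $l$ the critic at stage $h+1$. No relation is assumed among the vectors $y_{ij}$. The proof applies the determinant argument of linear bandits \cite{aps} twice, the second time to vectors produced by the first.

\begin{lemma}\label{lem:count}
For $1\le i,j,l\le2D$, let $x_i,y_{ij}\in\R^d$ have norm at most $1$, and let $u_l,e_{jl}\in\R^d$ (for $j\le l$) have norm at most $2B$. Put $\rho_{ijl}=x_i^Te_{jl}-y_{ij}^Tu_l$. Then the following two statements cannot both hold:
\begin{align}
\sum_{i<l}\rho_{ijl}^2&\le4\sigma^2&&\text{for all }j\le l,\label{eq:small}\\
|\rho_{lll}|&\ge10\sigma\sqrt D&&\text{for all }l.\label{eq:large}
\end{align}
\end{lemma}

\begin{proof}
Suppose that both hold. Let $\lambda=\sigma^2/B^2$, so that \eqref{eq:D} reads
\begin{equation}\label{eq:D2}
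2^D>(1+4D^2/\lambda)^d.
\end{equation}
We use the identity $\det(\Sigma+xx^T)=(1+x^T\Sigma^{-1}x)\det\Sigma$.

Let $\Sigma_j=\lambda I+\sum_{i<j}x_ix_i^T$. Call $j$ \emph{covered} if $x_j^T\Sigma_j^{-1}x_j\le1$. An index that is not covered at least doubles the determinant, while $\det\Sigma_{2D+1}/\lambda^d\le(1+2D/\lambda)^d<2^D$. So at least $D$ indices are covered. Let $\mathcal C$ be a set of exactly $D$ of them.

For $j\in\mathcal C$ and $i<j$, put $a_{ij}=x_i^T\Sigma_j^{-1}x_j$ and $r_j=\lambda\Sigma_j^{-1}x_j$. Then
\[
x_j=\sum_{i<j}a_{ij}x_i+r_j,\qquad\sum_{i<j}a_{ij}^2+\frac{\|r_j\|^2}{\lambda}=x_j^T\Sigma_j^{-1}x_j\le1.
\]
Apply the same coefficients to the vectors $y_{ij}$, and define
\[
z_j=y_{jj}-\sum_{i<j}a_{ij}y_{ij}.
\]
The Cauchy--Schwarz inequality gives $\|z_j\|^2\le2j\le4D$. For $l\ge j$, the definition of $\rho$ gives
\begin{equation}\label{eq:key}
z_j^Tu_l=-\rho_{jjl}+\sum_{i<j}a_{ij}\rho_{ijl}+r_j^Te_{jl}.
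\end{equation}
The sum is at most $2\sigma$ in absolute value, by \eqref{eq:small}. The last term is at most $2B\sqrt\lambda=2\sigma$ in absolute value. If $l>j$, then \eqref{eq:small} also gives $|\rho_{jjl}|\le2\sigma$. If $l=j$, we use \eqref{eq:large}. Hence
\[
|z_j^Tu_l|\le6\sigma\quad(l>j),\qquad|z_j^Tu_j|\ge10\sigma\sqrt D-4\sigma\ge6\sigma\sqrt D.
\]

Now let $\Lambda_l=\lambda I+\sum_{j\in\mathcal C,\,j<l}z_jz_j^T$. For $l\in\mathcal C$,
\[
u_l^T\Lambda_lu_l\le4\sigma^2+36(D-1)\sigma^2\le36D\sigma^2,
\qquad\text{so}\qquad
z_l^T\Lambda_l^{-1}z_l\ge\frac{(z_l^Tu_l)^2}{u_l^T\Lambda_lu_l}\ge1.
\]
Each of the $D$ indices in $\mathcal C$ thus at least doubles $\det\Lambda_l$. Therefore
\[
2^D\le\det\Lambda_{2D+1}/\lambda^d\le(1+4D^2/\lambda)^d,
\]
which contradicts \eqref{eq:D2}.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:rank} and~\ref{a:real} hold with $\eta\le\epsilon/(500HD)$. Algorithm~\ref{alg} uses
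\begin{equation}\label{eq:bound}
O\left(\frac{|A|H^3D^2}{\epsilon^2}\Big(D+L+\ln\frac{H(M+1)}{\delta}\Big)\right)
\end{equation}
episodes, where $D=O(d\ln(2dBH/\epsilon))$. With probability at least $1-\delta$, it returns a policy $\hat\theta\in\Theta$ with
\[
J^{(0)}(\hat\theta)\ge J^{(0)}(\theta^*)-\epsilon,\qquad J^{(k)}(\hat\theta)\le\alpha^{(k)}+\epsilon,\quad k=1,\dots,M.
\]
\end{theorem}

\begin{proof}
The number of episodes is at most $2HD(n+n')$, which gives \eqref{eq:bound}. We work on the event of Lemma~\ref{lem:conc}. The bound on $\eta$ implies
\begin{equation}\label{eq:eta}
2\eta\sqrt{2D}\le\sigma/2,\qquad2\eta\le\Delta/2.
\end{equation}

\emph{Step 3 always finds a candidate.} By Theorem~\ref{th:id}(ii), Lemma~\ref{lem:conc}(a) and \eqref{eq:eta}, for every $\vartheta\in\Theta_h$,
\[
\cL_h^{(k)}(\vartheta,g^{(k)}_{h,\vartheta},f^{*(k)}_{h+1})^{1/2}\le2\eta\sqrt{2D}+\sigma/2\le\sigma.
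\]
So $\theta^*$ with the critics $f_h^{*(k)}$ satisfies (C1) and (C2) in every round. Its predictions are $f_0^{*(k)}=J^{(k)}(\theta^*)$, which meet the thresholds. The chosen candidate therefore always has
\begin{equation}\label{eq:opt}
f_0^{(0)}\ge J^{(0)}(\theta^*)-\epsilon/4.
\end{equation}

\emph{Step 7 never stops the algorithm.} Otherwise some stage $h$ is selected in $2D$ rounds. Number these rounds $l=1,\dots,2D$. In the $l$th of them, let $\theta^l$ be the policy, let $k_l$ be the selected payoff index, and let $f_h^l,f_{h+1}^l$ be the candidate's critics for that index. When this candidate is chosen, $\cP_h$ holds the probes of $\theta^1,\dots,\theta^{l-1}$.

Put $g_{ll}=f_h^l$. For $j<l$, let $g_{jl}$ be the function supplied by (C2) in round $l$ for the rule $\theta^j_h$ and the index $k_l$. By (C1), (C2) and Lemma~\ref{lem:conc}(a),
\[
\Big(\sum_{i<l}\cB_h^{(k_l)}(\theta^i;\theta_h^j,g_{jl},f_{h+1}^l)^2\Big)^{1/2}\le\frac{3\sigma}{2}\qquad(j\le l).
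\]
By Step 6 and Lemma~\ref{lem:conc}(b),
\[
|\cB_h^{(k_l)}(\theta^l;\theta_h^l,g_{ll},f_{h+1}^l)|>\Delta.
\]
Define
\begin{align*}
x_i&=x_h(\theta^i),&e_{jl}&=w_h(g_{jl})-w_h\big(g^{(k_l)}_{h,\theta_h^j}\big),\\
y_{ij}&=x_{h+1}(\theta^i[h{:}\theta_h^j]),&u_l&=w_{h+1}(f_{h+1}^l)-w_{h+1}\big(f_{h+1}^{*(k_l)}\big).
\end{align*}
By Theorem~\ref{th:id}(ii), $\rho_{ijl}$ is within $2\eta$ of $\cB_h^{(k_l)}(\theta^i;\theta_h^j,g_{jl},f_{h+1}^l)$. Using \eqref{eq:eta}, we obtain \eqref{eq:small}, and also $|\rho_{lll}|\ge\Delta/2=10\sigma\sqrt D$. This contradicts Lemma~\ref{lem:count}.

\emph{The output is correct.} The algorithm must now end at Step 5. By Lemma~\ref{lem:conc}(b) and Theorem~\ref{th:id}(i), the last candidate satisfies
\begin{equation}\label{eq:pass}
|f_0^{(k)}-J^{(k)}(\hat\theta)|\le3H\Delta=3\epsilon/4\qquad\text{for all }k.
\end{equation}
Combine this with \eqref{eq:opt} and with $f_0^{(k)}\le\alpha^{(k)}$ for $k\ge1$.
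\end{proof}

\begin{remark}
The proof of \eqref{eq:pass} uses neither assumption. So, with probability at least $1-\delta$, any returned policy is $\epsilon$-feasible however poor the critic is. If the thresholds are lowered by $\epsilon$, the output is exactly feasible, and it competes with every $\theta^*$ that satisfies \eqref{eq:real} and has slack $\epsilon$.
\end{remark}

We now specialize to the setting of \cite{gb}. Below, $\tilde O$ hides logarithmic factors in all the parameters of the statement, including $M$ and $1/\delta$.

\begin{corollary}\label{cor:linear}
Let each $\Theta_h$ be a compact subset of a ball of radius $R$ in $\R^y$, with $\|\mu_\vartheta(s,\cdot)-\mu_{\vartheta'}(s,\cdot)\|_1\le G\|\vartheta-\vartheta'\|$ for all $s$. Suppose that \eqref{eq:problem} is feasible, and that every $V_h^{\theta,(k)}$, $\theta\in\Theta$, agrees on the reachable states with a member of the linear class \eqref{eq:linear}. Then an $\epsilon$-optimal and $\epsilon$-feasible policy is found, with probability at least $1-\delta$, from
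\[
\tilde O\big(|A|H^3d^2(d+y)/\epsilon^2\big)
\]
episodes. If the algorithm is run successively with $\epsilon=\delta=2^{-m}$, $m\ge1$, then almost surely every limit point of its outputs is a global solution of \eqref{eq:problem}.
\end{corollary}

\begin{proof}
The functions $J^{(k)}$ are continuous, so \eqref{eq:problem} has a solution $\theta^*$. Both assumptions hold with $\eta=0$. The volume bound on covering numbers allows $L=\max\{d\ln(1+2B/\tau),\,y\ln(1+2RG/\tau)\}$, and Theorem~\ref{th:main} gives the first claim. By the Borel--Cantelli lemma, almost surely all but finitely many runs succeed. The second claim follows by continuity.
\end{proof}

When the critic is accurate on the whole class, one data set serves for all thresholds and all trade-offs between the payoffs.

\begin{theorem}\label{th:eval}
Let Assumption~\ref{a:rank} hold. Suppose that every $\theta^*\in\Theta$ has property \eqref{eq:real} with $\eta\le\epsilon/(500HD)$. Then, from the number of episodes in \eqref{eq:bound}, one can construct estimates $\hat J^{(k)}$ such that, with probability at least $1-\delta$,
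\[
|\hat J^{(k)}(\theta)-J^{(k)}(\theta)|\le\epsilon\qquad\text{for all }\theta\in\Theta\text{ and all }k.
\]
\end{theorem}

\begin{proof}
Replace Step 3 by a search for two admissible candidates with the same policy whose predictions $f_0^{(k)}$ differ by more than $2\epsilon$ for some $k$. Stop if there is no such pair. Otherwise compute the averages of Step 4 for both. This doubles the failure probability in Lemma~\ref{lem:conc}(b) to $\delta/2$, so that lemma still holds.

By \eqref{eq:pass}, the two candidates cannot both pass the test of Step 5. Carry out Steps 6 and 7 for one that fails it. The argument about Step 7 in the proof of Theorem~\ref{th:main} applies with any fixed $\theta^*$, since it used only the admissibility of the selected candidates and the size of their residuals. So the procedure ends because no pair is left.

For each $\theta$ and $k$, the admissible predictions then span an interval of length at most $2\epsilon$. They include $J^{(k)}(\theta)$, by the first part of that proof with $\theta^*=\theta$. Take $\hat J^{(k)}(\theta)$ to be the midpoint.
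\end{proof}

We next consider action-value critics. Let $\cQ_h$, $h=0,\dots,H-1$, be classes of functions $S\times A\to[-1,1]$.

\begin{theorem}\label{th:q}
Suppose that $\E^\theta f(X_h,Z_h)$, $f\in\cQ_h$, factorizes as in Assumption~\ref{a:rank}. Let $\theta^*$ be feasible. Suppose that for all $h,k$, and every $\theta'\in\Theta$ that agrees with $\theta^*$ outside stage $h+1$, some $g\in\cQ_h$ satisfies
\[
\big|\E^\theta\big[g(X_h,Z_h)-Q_h^{\theta',(k)}(X_h,Z_h)\big]\big|\le\eta\qquad\text{for all }\theta\in\Theta.
\]
Then Theorem~\ref{th:main} holds, for a modified algorithm, with $H$ replaced by $H+1$ and $|A|$ replaced by $1$ throughout.
\end{theorem}

\begin{proof}
Define a process with decision stages $0,\dots,H$ and a single dummy rule at stage $H$. Its state is $X_0$ at stage $0$ and $(X_{h-1},Z_{h-1},X_h)$ at stage $h\ge1$. Its payoff is $0$ at stage $0$ and $c^{(k)}_{h-1}$ at stage $h\ge1$. The totals $J^{(k)}$ are unchanged. Use $\cQ_{h-1}$ as the critic class at stage $h=1,\dots,H$.

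The value function of the new process at stage $h$ is $c^{(k)}_{h-1}+V_h^{\theta',(k)}(X_h)$. Its conditional mean given $(X_{h-1},Z_{h-1})$ is $Q_{h-1}^{\theta',(k)}$. So both assumptions hold for the new process. Replace \eqref{eq:sample} by
\[
f(X_{h-1},Z_{h-1})-c^{(k)}_{h-1}-\sum_a\mu_\vartheta(X_h,a)f'(X_h,a),
\]
where at $h=0$ the first term is a constant and the second is absent. This variable has the required mean, is bounded by $3$, and changes by at most $3\tau$ on passing to the nets. These are the only properties of \eqref{eq:sample} used in Lemma~\ref{lem:conc}, which is the only place where $|A|$ enters.
\end{proof}

For Gibbs policies the comparison extends to all non-stationary randomized policies. The proof uses the moment matching property of logistic regression. Feature matching by softmax policies is used for imitation learning in \cite{mnv}.

\begin{corollary}\label{cor:gibbs}
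Let $|A|\ge2$, and let $\psi_h(s,a)\in\R^d$ have norm at most $1$. Let $\Theta_h$ be the ball of radius $R=2HB\ln|A|/\epsilon$, with $\mu_\vartheta(s,a)\propto\exp(\vartheta^T\psi_h(s,a))$. Suppose that every $Q_h^{\theta,(k)}$, $\theta\in\Theta$, belongs to the class \eqref{eq:linear} built from $\psi_h$. Suppose also that some non-stationary randomized policy is feasible. Then $\tilde O(H^3d^3/\epsilon^2)$ episodes suffice to find, with probability at least $1-\delta$, a $2\epsilon$-feasible Gibbs policy whose reward is at most $2\epsilon$ below that of the best feasible non-stationary randomized policy.
\end{corollary}

\begin{proof}
Let $\pi$ be that best policy, and let $\zeta=2\ln|A|/R^2$. Let $\theta_h^*$ minimize
\[
-\E^\pi\ln\mu_\vartheta(X_h,Z_h)+\zeta\|\vartheta\|^2/2
\]
over $\R^d$. Comparison with $\vartheta=0$ shows that $\|\theta^*_h\|\le R$. The first order condition is
\[
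\E^\pi\Big[\psi_h(X_h,Z_h)-\sum_a\mu_{\theta_h^*}(X_h,a)\psi_h(X_h,a)\Big]=\zeta\theta^*_h.
\]
By telescoping and the linearity of $Q_h^{\theta^*,(k)}$,
\[
|J^{(k)}(\pi)-J^{(k)}(\theta^*)|=\Big|\sum_h\E^\pi\big[Q_h^{\theta^*,(k)}(X_h,Z_h)-V_h^{\theta^*,(k)}(X_h)\big]\Big|\le HB\zeta R=\epsilon.
\]
Apply Theorem~\ref{th:q} with thresholds $\alpha^{(k)}+\epsilon$. Gibbs rules are $2$-Lipschitz in $\vartheta$, so $L=\tilde O(d)$.
\end{proof}

\section{Lower Bounds}

We now examine the limits of these results on two families of MDPs without constraints. The learner knows the family, the policy class and the features. It may use any history dependent policy in each of $K$ episodes, and its output $\hat\pi$ need not belong to the class. We drop the index $k=0$.

The first result concerns a class in which all stages share one parameter, even though the policy can read the time from the state. It uses a signal that decays geometrically along the horizon, a device from \cite{was,wwk}.

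\begin{theorem}\label{th:shared}
Let $q\ge1$ be an integer and $H=q^3+2$. There are a family of MDPs with two actions, a class of $2^{H-2}$ stationary policies with all action probabilities in $[\frac14,\frac34]$, and features of dimension $d=H$, with the following properties.
\begin{itemize}
\item[(i)] In each MDP, the value functions of every policy of the class agree on the reachable states with members of \eqref{eq:linear}, with $B=\sqrt H$. The best of these policies has reward $1/4$.
\item[(ii)] For every learner, some MDP of the family has $\E|J(\hat\pi)|\le3(K+1)e^{-q/5}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $T=q^3$, $R=q^2$ and $\gamma=(1+\frac1{4R})^{-1}$. Note that $\gamma^T\le e^{-T/(5R)}=e^{-q/5}$. The actions are $\pm1$. The states are the strings $s$ of at most $T$ signs, the pairs $(u,\xi)\in\{\pm1\}^T\times\{\pm1\}$, and an absorbing state $\bot$. The initial state is the empty string. For $u\in\{\pm1\}^T$ and a string $s$ of length $h$, put
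\[
m_u(s)=R+\sum_{t=1}^hu_ts_t.
\]

The MDP $\cM_u$ is as follows. From a string $s$ of length $h<T$ with $|m_u(s)|<2R$, the action is appended to $s$. Any other reachable string has $|m_u(s)|\le2R$. From such a string the process moves to $(u,\operatorname{sign}m_u(s))$ with probability $\gamma^h|m_u(s)|/(2R)$, and otherwise to $\bot$. All remaining strings lead to $\bot$. At a pair $(u',\xi)$, action $a$ earns $\xi a$ and leads to $\bot$. There are no other rewards.

The class has one policy for each $w\in\{\pm1\}^T$. At a string $s$ of length $h<T$, it draws $a$ so that the mean of $aw_{h+1}$ is $m_w(s)/(4R)$ clipped to $[-\frac12,\frac12]$. At the pairs $(w,\xi)$, it plays $+1$ with probability $3/4$. Elsewhere it plays uniformly.

(i) In $\cM_u$, the only reachable pairs are $(u,\pm1)$. A policy $w\ne u$ therefore has value $0$ at all reachable states. The policy $u$ has value $\xi/2$ at $(u,\xi)$. We claim that its value at a reachable string of length $h$ is
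\begin{equation}\label{eq:fake}
f_h^u(s)=\gamma^hm_u(s)/(4R).
\end{equation}
At a string that is not extended, this follows from the transition rule. At the other strings, the next value of $m_u$ has mean $m_u(s)(1+\frac1{4R})=m_u(s)/\gamma$. The claim follows by backward induction, and it gives $J(u)=1/4$.

Give a string the feature vector $(1,s,0,\dots,0)/\sqrt H\in\R^{T+2}$. Give a pair $(u',\xi)$ the vector $(0,\dots,0,\xi)/\sqrt H$, and give $\bot$ the zero vector. The value function of $u$ at stage $h\le T$ is then represented by the weight vector
\[
\sqrt H\Big(\frac{\gamma^h}4,\frac{\gamma^hu_1}{4R},\dots,\frac{\gamma^hu_h}{4R},0,\dots,0,\frac12\Big).
\]
At stage $T+1$, only the last coordinate is kept. The norm is at most $\sqrt H$. The represented function is bounded by $1$ on all states, because $\gamma^h\le4R/(4R+h)$.

(ii) Count one run of $\hat\pi$ as episode $K+1$, and draw $u$ uniformly. Let $\cM_0$ be the MDP in which every string is extended up to length $T$ and then moves to $\bot$. Run the learner on $\cM_0$ and on $\cM_u$ with the same internal randomness.

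The $K+1$ strings that it produces in $\cM_0$ are independent of $u$. By the maximal form of Hoeffding's inequality, each has a prefix with $|m_u|\ge2R$ with probability at most $2e^{-R^2/(2T)}=2e^{-q/2}$. If a string has no such prefix, the two MDPs differ on it only through the move at time $T$, which reaches a pair with probability at most $\gamma^T$. Hence, with probability at least $1-3(K+1)e^{-q/5}$, the two runs coincide and no reward is earned in episode $K+1$. Rewards are at most $1$ in absolute value. So the bound in (ii) holds on average over $u$, and therefore for some $u$.
\end{proof}

\begin{remark}
The same construction shows that (C2) cannot be dropped. Take $\cM_0$, and let each $\Theta_h$ contain all the rules $w$. All values vanish on the reachable states, so both assumptions hold with $\eta=0$. Consider the candidate with policy $u$ at all stages and the critics \eqref{eq:fake}. At a string with $|m_u(s)|\le2R$, its conditional residual is zero before time $T$, and at most $\gamma^T$ in absolute value at time $T$. At other strings it is at most $2$ in absolute value. Under any fixed probe, its absolute residual thus has mean at most $5e^{-q/5}$ over $u$. Even with exact residuals, some candidate that predicts the reward $1/4$ therefore satisfies (C1) until $\sigma e^{q/5}/5$ probes have been made.
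\end{remark}

The second result concerns the tolerance to approximation error. It uses nearly orthogonal vectors, as in \cite{dkwy,lsw}. Here the error is a product of two small inner products.

\begin{theorem}\label{th:misspec}
Let $H$ be even, $N\ge2$ and $d-2>4\ln N$. There are a family of MDPs with $N$ actions, a product class with $|\Theta_h|=N$, and state-action features of dimension $d$, with the following properties.
\begin{itemize}
\item[(i)] In each MDP, the best policy of the class has reward $1$. For every $\theta\in\Theta$ and every $h$, some member of \eqref{eq:linear} with $B=2$ is within
\[
\eta=\frac{8\ln N}{(d-2)H}
\]
of $Q_h^\theta$ at all state-action pairs reachable at stage $h$.
\item[(ii)] For every learner, some MDP of the family has $\E|J(\hat\pi)|\le2(K+1)/N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\kappa^2=4\ln N/(d-2)<1$. Two independent normalized random sign vectors in $\R^{d-2}$ have absolute inner product above $\kappa$ with probability at most $2/N^2$. By a union bound, there is a set $A$ of $N$ unit vectors with $|a^Tb|\le\kappa$ for $a\ne b$. These vectors are the actions, and $\Theta_h$ consists of the $N$ constant rules.

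The horizon is divided into $G=H/2$ blocks of two stages. Block $t$ has a hidden vector $u_t\in A$ and starts in a state $o$. Action $a$ leads from $o$ to the state $(a,1)$ if $a=u_t$, and to $(a,0)$ otherwise. The next action $b$ earns $a^Tb\,\one\{b=u_t\}/G$ and leads back to $o$. The features are
\[
\psi(o,a)=(1,0,a),\quad\psi((a,1),b)=(1,\one\{a=b\},0),\quad\psi((a,0),b)=\big(1,0,\one\{a\ne b\}(a^Tb)\,b\big).
\]

(i) Playing $u_t$ twice in each block $t$ earns $1$, which is the largest possible reward. Fix $\theta$ and $t$. Let $C$ be the reward of $\theta$ in the later blocks, so that $|C|\le1-1/G$. Let $b'$ be its second action in block $t$. At the first stage of the block, the action value is
\[
C+a^Tu_t\one\{b'=u_t\}/G,
\]
which is exactly linear in $\psi(o,a)$.

At the second stage, use the weight vector $(C,1/G,u_t/G)$. It is exact at the state $(u_t,1)$. At a state $(a,0)$ with $a\ne u_t$, it is exact for $b\in\{a,u_t\}$. For the other actions its error is
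\[
|a^Tb|\,|b^Tu_t|/G\le\kappa^2/G=\eta.
\]
All these linear functions are bounded by $1$. The features and weights have norm at most $\sqrt2$, so rescaling the features gives $B=2$.

(ii) Draw the $u_t$ independently and uniformly, and count one run of $\hat\pi$ as episode $K+1$. Fix $t$, the other hidden vectors and the learner's randomness. Until $u_t$ is played in block $t$, that block shows only the states $o$ and $(a,0)$ and the reward $0$. The actions tried there up to that point thus follow a fixed sequence of length at most $2(K+1)$. This sequence contains $u_t$ with probability at most $2(K+1)/N$. The block pays nothing otherwise, and it never pays more than $1/G$ in absolute value. Summing over the $G$ blocks proves the claim.
\end{proof}

To compare with Theorem~\ref{th:q}, take $\epsilon=1/2$, $H$ at most polynomial in $d$, and $\ln N$ of order $\ln^2(dH)$. Polynomially many episodes suffice when $\eta\le c/(dH\ln(dH))$, for an absolute constant $c>0$. By Theorem~\ref{th:misspec}, they do not suffice for some $\eta$ of order $\ln^2(dH)/(dH)$. The threshold is therefore $1/(dH)$ up to logarithmic factors.

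\section{Conclusions}

We showed that, when each stage has its own policy parameter, a linear critic that represents the values of the policies in the class is enough to learn the global constrained optimum from polynomially many episodes. The same statement is false for a shared parameter. This gives a precise statistical sense in which the stage-wise design of \cite{gb} is stronger than supplying time as an input to a single policy. For action-value critics, we also determined the tolerable approximation error up to logarithms.

Our algorithm performs a global search, and our bounds do not apply to the three-timescale recursion of \cite{gb} itself. It remains to identify the policy classes for which this search can be replaced by gradient steps. We do not know the optimal powers of $d$ and $H$ in \eqref{eq:bound}, or whether state-value critics with few actions tolerate a larger approximation error.

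\end{document}
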